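\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Xs}{\overline{X}}
\newcommand{\Xl}{\underline{X}}

\begin{document}
\title{Optimal stopping for L\'evy processes\\ with non-monotone averaging functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mordecki and Mishura express the value of an optimal stopping problem for a L\'evy process through the overall supremum $M$, provided that the solution is one-sided and the averaging function is non-decreasing. We show that, for non-negative non-decreasing rewards, both conditions can be removed at the price of a universal constant. For every L\'evy process (drifting to $-\infty$ if there is no discount) the value $V$ satisfies $U\le V\le 16\,U$. Here $U$ depends only on the reward and the law of $M$, and is the value of stopping only when the process is at its running maximum. The constant cannot be smaller than $1+e$. We also prove a verification theorem with an error term, which contains the theorem of Mordecki and Mishura as a case of zero error. For a non-decreasing polynomial reward of degree $n$, if $M$ has $n$ moments, a threshold read from the averaging polynomial is optimal up to the factor $8n+16$.
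\end{abstract}

{Keywords: Optimal stopping, L\'evy processes, averaging function, record times}

{AMS MSC: 60G40, 60G51}

\section{Introduction}

The link between optimal stopping and the law of the overall maximum $M$ goes back to \cite{dlt}, who treated random walks with the rewards $x^+$ and $(e^x-1)^+$. \cite{m02} solved the perpetual call and put problems for L\'evy processes in the same terms. Integer powers were studied by \cite{ns} and \cite{ks} with the help of Appell polynomials. \cite{surya} isolated the common mechanism: one writes the reward as $g(x)=\E_xQ(M)$ and stops above the root of the \emph{averaging function} $Q$. Related representations for Markov processes were found by \cite{ms} and \cite{cst}.

\cite{mm15} (see also \cite{mm16}) observed that the averaging equation is needed only on a half-line. Their main theorem reads as follows. Let $G$ be non-decreasing and zero on $(-\infty,x^*)$. If $\E_xG(M)$ equals $g(x)$ for $x\ge x^*$ and dominates $g(x)$ for $x<x^*$, then it is the value function, and the first passage time over $x^*$ is optimal.

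Later work has identified classes of problems of this type. \cite{ly} and \cite{ci}, extending \cite{hly}, proved that increasing log-concave rewards have one-sided solutions. \cite{ci} also reduced one-sided problems to problems for the ascending ladder variables, and \cite{lz} allowed random discounting. In the latter two papers the optimality of a threshold again comes from a monotone averaging function. Beyond the one-sided case, \cite{mo} gave a two-sided verification theorem with two monotone averaging functions, and \cite{ek} treated more general regions for processes without positive jumps. Ladder heights also appear in the prophet inequalities of \cite{kln}, where the benchmark is the maximum of a random walk. To our knowledge, it has not been known how much the law of $M$ says about the value for a general L\'evy process and a general increasing reward.

Our first objective is to answer this question. The law of $M$ determines the value up to the factor $16$, and at most this factor is lost by stopping only when the process is at its running maximum (Theorem \ref{th:two}). Nothing is assumed on the jumps, the moments, the regularity of the reward or the shape of the stopping region. Some factor is unavoidable: two problems with the same reward and the same law of $M$ can have values whose ratio is as close to $1+e$ as we wish, or larger. We do not determine the best constant, which lies in $[1+e,16]$. The same estimate extends the theorem of Mordecki and Mishura to non-monotone averaging functions and arbitrary closed sets, with an error that involves only the non-monotone part of $G$, provided that this part has a non-decreasing average (Theorem \ref{th:one}). Our second objective is to make the bounds explicit for polynomial rewards (Theorem \ref{th:three}).

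Section 2 contains the general results and their proofs, and Section 3 deals with polynomials. The examples in Section 4 include a cubic reward solved exactly, the lower bound $1+e$, and a problem in which all threshold rules perform badly.

\section{Formulation of the problem and main results}

Let $X=\{X_t\}_{t\ge0}$ be a L\'evy process with L\'evy measure $\Pi$, started at $x$ under $\Pp_x$. Let $\M$ be the set of $[0,\infty]$-valued stopping times of its augmented natural filtration. For real $z$ put $\psi(z)=\log\E_0e^{zX_1}\in(-\infty,\infty]$.

Fix a discount rate $r\ge0$. If $r>0$, let $\zeta$ be an independent exponential time of parameter $r$. If $r=0$, put $\zeta=\infty$; in this case we assume throughout that $X$ drifts to $-\infty$. Write
$$
\Xs_t=\sup_{s\le t}X_s,\qquad \Xl_t=\inf_{s\le t}X_s,\qquad M=\Xs_\zeta ,
$$
so that $M$ is finite. For a Borel reward $g\colon\R\to[0,\infty)$ the value function is
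\begin{equation}\label{eq:osp}
V(x)=\sup_{\tau\in\M}\E_xe^{-r\tau}g(X_\tau).
\end{equation}
All expressions containing $X_\tau$ are taken to be zero on $\{\tau=\infty\}$. Thus $\E_xe^{-r\tau}g(X_\tau)=\E_x[g(X_\tau);\tau<\zeta]$.

We call $\tau\in\M$ a \emph{record time}, and write $\tau\in\Rec$, if $X_\tau=\Xs_\tau$ a.s.\ on $\{\tau<\infty\}$. For a closed set $S$ and $a\in\R$ define
$$
\tau_S=\inf\{t\ge0\colon \Xs_t\in S\},\quad \tau_a=\tau_{[a,\infty)},\quad \sigma_a=\inf\{t\ge0\colon X_t>a\}.
$$
By Lemma \ref{le:record} below these are record times. In particular $\tau_a$ is a.s.\ the usual threshold rule $\inf\{t\ge0\colon X_t\ge a\}$.

\begin{theorem}\label{th:one}
Let $g\ge0$ be a Borel reward and $S$ a closed set. Let $G\ge0$ be a Borel function that vanishes outside $S$, such that $W(x)=\E_xG(M)$ is finite and
$$
W=g\ \text{ on } S,\qquad W\ge g\ \text{ outside } S.
$$
Then $\E_xe^{-r\tau_S}g(X_{\tau_S})=W(x)$ for all $x$. Suppose further that $G=G_0+G_1$ with $G_0,G_1\ge0$, where
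\begin{itemize}
\item[\rm(i)] $e^{\theta x}G_0(x)$ is non-decreasing for some $\theta\ge0$ with $\psi(-\theta)\le r$;
\item[\rm(ii)] $W_1(x)=\E_xG_1(M)$ is non-decreasing.
\end{itemize}
Then
\begin{equation}\label{eq:error}
W(x)\le V(x)\le W(x)+15\,W_1(x),\qquad x\in\R.
\end{equation}
If $g$ is non-decreasing, the choice $G_0=0$, $G_1=G$ is always allowed.
\end{theorem}

\begin{remark}
Theorem 1 of \cite{mm15} is the case $S=[x^*,\infty)$, $\theta=0$, $G_1=0$. The condition $G\ge0$ is implicit there, since the proof uses that $G$, extended by zero, is non-decreasing. That paper pays $\limsup_te^{-rt}g(X_t)$ on $\{\tau=\infty\}$, a quantity that is a.s.\ zero under the hypotheses of its theorem. Allowing $\theta>0$ amounts to an exponential change of measure and is elementary. The substance of Theorem \ref{th:one} is the term $G_1$.
\end{remark}

The second result does not require an averaging function to exist. We replace the averaging equation by an inequality, and define
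\begin{equation}\label{eq:U}
U(x)=\lim_{N\to\infty}\inf\big\{\E_xG(M)\colon\ \E_yG(M)\ge g(y)\wedge N\text{ for all }y\in\R\big\},
\end{equation}
where $G$ ranges over the non-negative Borel functions. The process and the discount rate enter \eqref{eq:U} only through the law of $M$ under $\Pp_0$.

\begin{theorem}\label{th:two}
For every non-decreasing $g\colon\R\to[0,\infty)$ and every $x\in\R$,
\begin{equation}\label{eq:main}
U(x)=\sup_{\tau\in\Rec}\E_xe^{-r\tau}g(X_\tau)\qquad\text{and}\qquad U(x)\le V(x)\le16\,U(x),
\end{equation}
infinite values being allowed. The statement becomes false if $16$ is replaced by a number smaller than $1+e$.
\end{theorem}

\begin{remark}
Let $X$ be a standard Brownian motion and $r=1/2$. For $g=\ind_{[-2,-1]}$ we have $U(0)=0<V(0)$, so the monotonicity of $g$ cannot be dropped. For $g(x)=e^x$ we have $V=g$ and $\E_xg(M)=\infty$, so the obvious upper bound $\E_xg(M)$ cannot play the role of $U$. Example 3 shows that record times cannot be replaced by threshold rules, whatever the constant.
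\end{remark}

We say that a Borel function $u\colon\R\to[0,\infty)$ is \emph{record superharmonic} if
$$
\E_xe^{-r\tau}u(X_\tau)\le u(x)\quad\text{for all }x\in\R,\ \tau\in\Rec.
$$
Both theorems rest on the following inequality.

\begin{proposition}\label{pr:key}
If $u$ is non-decreasing and record superharmonic, then
$$
\E_xe^{-r\tau}u(X_\tau)\le16\,u(x)\quad\text{for all }x\in\R,\ \tau\in\M.
$$
\end{proposition}

The proof uses four lemmas. The first extends the fluctuation identity of \cite{surya} and \citet[Lemma 1]{mm15} from passage times to record times.

\begin{lemma}\label{le:record}
{\rm(a)} The times $\tau_S$ and $\sigma_a$ are record times. Up to null sets, $X_{\tau_S}\in S$ on $\{\tau_S<\infty\}$, and
$$
\{M\in S\}\subset\{\tau_S<\zeta\},\quad\{M\ge a\}=\{\tau_a<\zeta\},\quad\{M>a\}=\{\sigma_a<\zeta\}.
$$
{\rm(b)} Let $G$ be Borel, with $G\ge0$ or $\E_x|G(M)|<\infty$ for all $x$, and let $W(x)=\E_xG(M)$. Then, for $\tau\in\Rec$,
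\begin{equation}\label{eq:identity}
\E_xe^{-r\tau}W(X_\tau)=\E_x[G(M);\tau<\zeta].
\end{equation}
In particular, $W$ is record superharmonic if it is finite and $G\ge0$.
\end{lemma}

\begin{proof}
(a) The claim for $\sigma_a$ follows from right-continuity. Let $T_n$ be the first time at which the distance from $\Xs_t$ to $S$ is less than $1/n$, and let $T=\lim T_n\le\tau_S$. On $\{T<\infty\}$, quasi-left-continuity gives $X_{T_n}\to X_T$ a.s. Hence $\Xs_{T_n}\to\Xs_T$, so $\Xs_T\in S$ and $T=\tau_S$.

If $T=0$ or $\Xs_{T-}<\Xs_T$, then $X_T=\Xs_T$. Otherwise $\Xs_{T-}=\Xs_T\in S$, so $T_n<T$ for all $n$, and $X_T=X_{T-}$. Since $\Xs_t<\Xs_{T-}$ for all $t<T$, we also have $X_{T-}=\Xs_{T-}$. Thus $\tau_S\in\Rec$. The relations between events hold because $\zeta$ a.s.\ differs from any given stopping time when $r>0$, and because $\Xs_t=M$ for large $t$ when $r=0$.

(b) On $\{\tau<\zeta\}$ we have $M=X_\tau+\sup_{\tau\le t\le\zeta}(X_t-X_\tau)$. By the strong Markov property and the lack of memory of $\zeta$, given $\mathcal F_\tau$ and $\{\tau<\zeta\}$ the last supremum has the law of $M$ under $\Pp_0$.
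\end{proof}

If $u$ is non-decreasing and record superharmonic, the choice $\tau=\tau_{x+y}$ gives
\begin{equation}\label{eq:growth}
u(x+y)\,\Pp_0(M\ge y)\le u(x),\qquad y\ge0.
\end{equation}
The next lemma is an approximate converse of Lemma \ref{le:record}(b). The function $f_\varepsilon$ is modelled on the one used in discrete time by \citet[Section 5]{ci}.

\begin{lemma}\label{le:approx}
Let $u$ be bounded, non-decreasing and record superharmonic. There are bounded Borel functions $f_\varepsilon\ge0$ such that $u_\varepsilon(x)=\E_xf_\varepsilon(M)$ is non-decreasing, $u_\varepsilon\ge u$, and $u_\varepsilon\to u$ pointwise as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
The strong Markov property gives $\Pp_0(M>k\varepsilon)\ge\Pp_0(M>\varepsilon)^k$. As $M$ is finite, $\pi=\Pp_0(M\le\varepsilon)$ is positive. Put
$$
f_\varepsilon(x)=\pi^{-1}\big(u(x)-\E_0e^{-r\sigma_\varepsilon}u(x+X_{\sigma_\varepsilon})\big)\ge0,\qquad h(x)=\E_xu(M).
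$$
By Fubini's theorem and \eqref{eq:identity},
$$
u_\varepsilon(x)=\pi^{-1}\big(h(x)-\E_0e^{-r\sigma_\varepsilon}h(x+X_{\sigma_\varepsilon})\big)=\E_0[u(x+M)\mid M\le\varepsilon].
$$
This function is non-decreasing and dominates $u$. If $\Pp_0(M=0)>0$, the conditional law of $M$ tends to $\delta_0$ in total variation, so $u_\varepsilon\to u$. Otherwise \eqref{eq:growth} gives $u_\varepsilon(x)\le u(x)/\Pp_0(M\ge\varepsilon)\to u(x)$.
\end{proof}

In the next two lemmas we assume that
\begin{equation}\label{eq:standing}
r>0,\qquad u(x)=\E_xf(M)\text{ is non-decreasing},\qquad f\ge0\text{ is bounded and Borel},
\end{equation}
and we put $v(x)=\sup_{\tau\in\M}\E_xe^{-r\tau}u(X_\tau)$. The function $v$ is bounded and non-decreasing. By the strong Markov property, for $\rho,\tau\in\M$,
\begin{equation}\label{eq:dp}
\E_x[e^{-r\tau}u(X_\tau);\rho\le\tau]\le\E_x[e^{-r\rho}v(X_\rho);\rho\le\tau].
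\end{equation}

Let $I=\Xl_\zeta$. We use the Wiener--Hopf factorization in the following form, valid for every L\'evy process \citep[Section 45]{sato}. Under $\Pp_0$, the variable $X_\zeta-M$ is independent of $M$ and has the law of $I$, and $X_\zeta-I$ is independent of $I$ and has the law of $M$.

Put $R(s)=\Pp_0(I\ge-s)$ for $s\ge0$. The strong Markov property at the first passage below $-s$ gives $\Pp_0(-s-t\le I<-s)\le R(t)$, that is,
\begin{equation}\label{eq:subadd}
R(s+t)\le R(s)+R(t),\qquad s,t\ge0.
\end{equation}
In particular $R(s)>0$ for $s>0$. Finally, for $b\in\R$ define the non-decreasing function
$$
w_b(x)=\E_x[u(I);I>b].
$$

\begin{lemma}\label{le:local}
Assume \eqref{eq:standing}. For $x,b\in\R$ and $c\ge0$,
\begin{align}
v(x)&\le v(b)+\frac{w_b(x+c)}{R(c)}\qquad\text{if }R(c)>0,\label{eq:k1}\\
v(x)&\le\max\{v(x-c),u(x)\}+u(x+c).\label{eq:k2}
\end{align}
\end{lemma}

\begin{proof}
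The factorization gives $w_b(x)=\E_x[f(X_\zeta);I>b]$. (This is the classical formula for the potential of a process killed on leaving a half-line; see \citet[Chapter VI]{bertoin}.) Hence, for $\tau\in\M$,
$$
\E_x[e^{-r\tau}w_b(X_\tau);\Xl_\tau>b]=\E_x[f(X_\zeta);I>b,\ \tau<\zeta]\le w_b(x).
$$
Since $u$ is non-decreasing, $w_b(y+c)\ge R(c)u(y)$ for $y>b$. Applying the last display to $X+c$, we obtain
\begin{equation}\label{eq:k}
R(c)\,\E_x[e^{-r\tau}u(X_\tau);X_\tau>b,\ \Xl_\tau>b-c]\le w_b(x+c).
\end{equation}

Let $\rho_b=\inf\{t\ge0\colon\Xl_t\le b\}$. By Lemma \ref{le:record}(a) applied to $-X$, we have $X_{\rho_b}\le b$ on $\{\rho_b<\infty\}$. By \eqref{eq:dp}, the event $\{\rho_b\le\tau\}$ contributes at most $v(b)\Pp_x(\rho_b\le\tau)$ to $\E_xe^{-r\tau}u(X_\tau)$. Its complement is contained in the event in \eqref{eq:k}. This proves \eqref{eq:k1}.

Inequality \eqref{eq:k2} is trivial for $c=0$. For $c>0$ take $b=x$ in \eqref{eq:k}. As $w_x(x+c)\le R(c)u(x+c)$, the event there contributes at most $u(x+c)$. There remain the disjoint events $\{\rho_{x-c}\le\tau\}$ and $\{\tau<\rho_{x-c},X_\tau\le x\}$. They contribute at most their probabilities multiplied by $v(x-c)$ and $u(x)$, respectively.
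\end{proof}

The central step is to compare $v$ with $u$ after averaging over the law of $I$. We do this by applying \eqref{eq:k1} with a shift and a barrier chosen among the quantiles of $I$.

\begin{lemma}\label{le:average}
Assume \eqref{eq:standing}, and let $K=\frac{25}{16}(1+\log25)<6.6$. For all $z,a\in\R$,
$$
\E_z[v(I)-v(a);I>a]\le K\,\E_z[u(I);I>a].
$$
\end{lemma}

\begin{proof}
For $t>0$ let $q(t)=\inf\{s\ge0\colon R(s)\ge t\}$, with $\inf\emptyset=\infty$. For finite $s\ge0$ we have $q(t)\le s$ if and only if $t\le R(s)$. If $q(t)<\infty$, then
\begin{equation}\label{eq:superadd}
q(t/5)+q(4t/5)\le q(t).
\end{equation}
Indeed, otherwise both terms on the left are positive, and $q(t)=s_1+s_2$ with $0\le s_1<q(t/5)$ and $0\le s_2<q(4t/5)$. Then \eqref{eq:subadd} gives the contradiction $t\le R(q(t))\le R(s_1)+R(s_2)<t$.

Put $x_t=z-q(t)$. Define $A(t)=v(x_t)-v(a)$ and $B(t)=u(x_t)$ if $x_t>a$, and $A(t)=B(t)=0$ otherwise. These functions are non-negative and bounded, and vanish for $t>1$. Under Lebesgue measure on $(0,1)$, $x_t$ has the law of $I$ under $\Pp_z$. We must therefore prove $\int_0^\infty A\le K\int_0^\infty B$.

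Fix $t$ with $x_t>a$, and take
$$
x=x_t,\qquad b=\max\{a,x_{5t}\},\qquad c=q(4t/5).
$$
Then $v(b)-v(a)=A(5t)$ and $R(c)\ge4t/5$. By \eqref{eq:superadd}, $x+c\le x_{t/5}$, so
$$
w_b(x+c)\le w_b(x_{t/5})=\int_0^1(u\ind_{(b,\infty)})\big(x_{t/5}-q(s)\big)\,ds.
$$
The argument $x_{t/5}-q(s)$ is at most $\min\{x_{t/5},x_s\}$. Hence the integrand vanishes for $s\ge5t$, and is at most $B(\max\{s,t/5\})$ for $s<5t$. Now \eqref{eq:k1} gives
$$
A(t)\le A(5t)+\frac14B(t/5)+\frac5{4t}\int_{t/5}^{5t}B(s)\,ds.
$$
This also holds when $x_t\le a$, since then $A(t)=0$. Integration over $t>0$ yields
$$
\int_0^\infty A\le\frac15\int_0^\infty A+\frac54(1+\log25)\int_0^\infty B,
$$
which is the assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:key}]
The function $u\wedge N$ is record superharmonic, for the rate $r$ and for every larger rate. By monotone convergence we may assume that $u$ is bounded and $r>0$. By Lemma \ref{le:approx} it suffices to treat $u_\varepsilon$, so we may assume \eqref{eq:standing}. Such a $u$ is record superharmonic by Lemma \ref{le:record}. By translation, it is enough to prove $v(0)\le16u(0)$.

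\emph{Step 1: choice of a level.} For $0<t<1$ let $\ell(t)=\inf\{y\ge0\colon\Pp_0(M>y)\le t\}$. Under Lebesgue measure $\ell$ has the $\Pp_0$-law of $M$, and $\Pp_0(M\ge\ell(t))\ge t$. Put
$$
a=\ell(1/4),\qquad\sigma=\sigma_a,\qquad p=\Pp_0(M>a)=\E_0e^{-r\sigma}\le1/4.
$$
By \eqref{eq:growth} we have $u(\ell(t))\le u(0)/t$, $u(a)\le4u(0)$ and $u(2a)\le16u(0)$. Since $\ell(t)\le a$ exactly when $t\ge p$,
$$
\E_0[u(M);M\le a]\le u(0)\int_p^1\min\{4,1/t\}\,dt=(1-4p+\log4)\,u(0).
$$
Let $\tau\in\M$. On $\{\tau<\zeta,M\le a\}$ we have $u(X_\tau)\le u(M)$. On $\{\tau<\zeta,M>a\}$ we have $\tau\vee\sigma<\zeta$ and $u(X_\tau)\le u(X_{\tau\vee\sigma})$. Applying \eqref{eq:dp} to $\sigma\le\tau\vee\sigma$, we get
\begin{equation}\label{eq:s1}
v(0)\le(1-4p+\log4)\,u(0)+\E_0e^{-r\sigma}v(X_\sigma).
\end{equation}

\emph{Step 2: the overshoot.} Let $\varphi\ge0$ be Borel and vanish on $(-\infty,a]$. On $\{X_\sigma>a\}$, the time $\sigma$ is the only jump time $t$ with $\Xs_{t-}\le a<X_t$; outside this event there is no such time. The compensation formula and the factorization give
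\begin{align*}
\E_0e^{-r\sigma}\varphi(X_\sigma)&=\E_0\int_0^\infty e^{-rt}\ind_{\{\Xs_t\le a\}}\int\varphi(X_t+y)\,\Pi(dy)\,dt\\
&=\frac1r\int\E_0[\varphi(X_\zeta+y);M\le a]\,\Pi(dy)\\
&=\frac1r\int\!\!\int_{[0,a]}\E_{s+y}\varphi(I)\;\Pp_0(M\in ds)\,\Pi(dy).
\end{align*}
Use this with $\varphi=(v-v(a))\ind_{(a,\infty)}$ and with $\varphi=u\ind_{(a,\infty)}$, and compare the integrands by Lemma \ref{le:average}. As $X_\sigma\ge a$ and $\sigma\in\Rec$,
\begin{equation}\label{eq:s2}
\E_0e^{-r\sigma}v(X_\sigma)\le p\,v(a)+K\,\E_0e^{-r\sigma}u(X_\sigma)\le p\,v(a)+Ku(0).
\end{equation}

\emph{Step 3: conclusion.} We may suppose $v(0)\ge4u(0)$, so that $v(0)\ge u(a)$. Then \eqref{eq:k2} with $x=c=a$ gives $v(a)\le v(0)+16u(0)$. Together with \eqref{eq:s1} and \eqref{eq:s2}, this gives
$$
v(0)\le(1+12p+\log4+K)\,u(0)+p\,v(0)\le12\,u(0)+\tfrac14v(0),
$$
because $p\le1/4$, $\log4<1.4$ and $K<6.6$. Since $v(0)$ is finite, $v(0)\le16u(0)$.
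\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
As $g=W$ on $S$ and $G=0$ outside $S$, Lemma \ref{le:record} gives
$$
\E_xe^{-r\tau_S}g(X_{\tau_S})=\E_x[G(M);\tau_S<\zeta]=W(x).
$$
In particular $W\le V$.

Let $W_0(x)=\E_xG_0(M)$. We claim that $\E_xe^{-r\tau}W_0(X_\tau)\le W_0(x)$ for all $\tau\in\M$. Integrating over the level sets of $e^{\theta y}G_0(y)$, we may assume that $G_0(y)=e^{-\theta y}\ind_J(y)$, where $J$ is $[a,\infty)$, $(a,\infty)$ or $\R$. Let $\rho$ be the entrance time of $X$ into $J$, and let $\rho'=\inf\{t\ge\tau\colon X_t\in J\}\ge\rho$. With $\gamma=\E_0e^{-\theta M}$, identity \eqref{eq:identity} and the strong Markov property give
$$
W_0(x)=\gamma\,\E_xe^{-r\rho-\theta X_\rho},\qquad\E_xe^{-r\tau}W_0(X_\tau)=\gamma\,\E_xe^{-r\rho'-\theta X_{\rho'}}.
$$
Since $\psi(-\theta)\le r$, the process $e^{-rt-\theta X_t}$ is a positive supermartingale, and the claim follows by optional sampling.

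The function $W_1$ is non-decreasing and record superharmonic. From $g\le W_0+W_1$, the claim and Proposition \ref{pr:key} we obtain $V\le W_0+16W_1$, which is \eqref{eq:error}.

Finally, let $g$ be non-decreasing and $y\ge0$. As $\tau_S$ is also a record time of $X+y$,
$$
W(x+y)\ge\E_xe^{-r\tau_S}W(X_{\tau_S}+y)\ge\E_xe^{-r\tau_S}g(X_{\tau_S}+y)\ge W(x).
$$
So (ii) holds with $G_1=G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
By monotone convergence it suffices to prove \eqref{eq:main} for bounded $g$. Let $u(x)=\sup_{\tau\in\Rec}\E_0e^{-r\tau}g(x+X_\tau)$. This function is bounded and non-decreasing, and $g\le u\le V$.

We check that $u$ is record superharmonic. Fix $\eta>0$, and enumerate the countable set formed by the rationals and the discontinuities of $u$. For each of its points $d$, choose $\rho^d\in\Rec$ that attains $u(d)$ up to $\eta$. For $y\in\R$, let $d(y)$ be the first point $d$ with $d\le y$ and $u(d)\ge u(y)-\eta$. Given $\tau\in\Rec$, wait until $\tau$ and then apply $\rho^{d(X_\tau)}$ to the increments $X_{\tau+t}-X_\tau$. The result is a record time. Since $g$ is non-decreasing, its expected reward is at least $\E_xe^{-r\tau}u(X_\tau)-2\eta$. This number is therefore at most $u(x)$, and we let $\eta\downarrow0$.

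If $G\ge0$ and $\E_yG(M)\ge g(y)$ for all $y$, then \eqref{eq:identity} gives $u(x)\le\E_xG(M)$. Thus $u\le U$. The functions $f_\varepsilon$ of Lemma \ref{le:approx} are admissible in \eqref{eq:U}, so $U\le u$. Proposition \ref{pr:key} now gives $V\le16u=16U$. The last assertion of the theorem is proved in Example 2.
\end{proof}

\begin{corollary}
Consider two L\'evy processes, each with its own discount rate, for which $M$ has the same law under $\Pp_0$. For every non-decreasing reward $g\ge0$, their value functions satisfy $V/16\le\widetilde V\le16V$. In particular, the finiteness of the value depends only on $g$, the starting point and the law of $M$.
\end{corollary}

\begin{proof}
The two problems have the same function $U$.
\end{proof}

\section{Polynomial rewards}

As in \cite{mm15}, let
$$
p_n(x)=x^n+a_{n-1}x^{n-1}+\dots+a_1x,\qquad g(x)=\big(p_n(x^+)\big)^+.
$$
In this section we assume that $\Pp_0(M>0)>0$ and that $\mu_k=\E_0M^k$ is finite for $k\le n$.

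\subsection{The averaging polynomial}

We recall two facts from Section 3 of that paper. First, the equation $\E_xP_n(M)=p_n(x)$ is solved by the polynomial $P_n(x)=\sum_kb_kx^k$ with
$$
b_n=1,\qquad b_j=a_j-\sum_{k=j+1}^n\binom kjb_k\mu_{k-j}\quad(0\le j<n,\ a_0=0).
$$
Second, $P_n$ has a positive root, and $g=p_n$ on $[x^*,\infty)$, where $x^*$ is its largest root.

Let $x_0\ge0$ be the largest root of $p_n$, and write
$$
\{y>x_0\colon P_n(y)>0\}=(\alpha_1,\beta_1)\cup\dots\cup(\alpha_m,\beta_m),
$$
with disjoint intervals in increasing order and $\beta_m=\infty$. Each $\alpha_i$ is a root of $P_n$ or equals $x_0$. Between two consecutive intervals $P_n$ has at least two roots, counted with multiplicity, so $m\le n/2+1$. By Lemma \ref{le:record}, the expected reward of the threshold $\alpha_i$ is
$$
V_i(x)=\E_xe^{-r\tau_{\alpha_i}}g(X_{\tau_{\alpha_i}})=\E_x[P_n(M);M\ge\alpha_i].
$$

\begin{theorem}\label{th:three}
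{\rm(a)} Let $\theta\ge0$ satisfy $\psi(-\theta)\le r$, and put $W(x)=\E_x[P_n(M);M\ge x^*]$. If $P_n'+\theta P_n\ge0$ on $[x^*,\infty)$ and $W\ge g$ on $(-\infty,x^*)$, then $V=W$ and $\tau_{x^*}$ is optimal.

\noindent{\rm(b)} If $g$ is non-decreasing, then, with no condition on $P_n$, for all $x\in\R$,
$$
\max_{i\le m}V_i(x)\le V(x)\le16\sum_{i=1}^mV_i(x)\le(8n+16)\max_{i\le m}V_i(x).
$$
\end{theorem}

The case $\theta=0$ of (a) is Theorem 2 of \cite{mm15}. In (b) the best index may depend on $x$.

\begin{proof}
For (a), apply Theorem \ref{th:one} with $S=[x^*,\infty)$ and $G=G_0=P_n\ind_S$.

For (b), by Theorem \ref{th:two} it suffices to show that a record time $\tau$ earns at most $\sum_iV_i(x)$. Put $\beta_0=x_0$ and $\tau_{\beta_m}=\infty$. The reward vanishes below $x_0$, so only the events
$$
E_i=\{\tau<\infty,\ \beta_{i-1}\le X_\tau<\beta_i\},\qquad i=1,\dots,m,
$$
contribute. Let $\tau^{(i)}$ equal $\tau$ on $E_i$ and $\infty$ elsewhere, and let $\rho=\tau^{(i)}\wedge\tau_{\beta_i}$. This is a record time, equal to $\tau$ on $E_i$, and $X_\rho\ge\beta_{i-1}\ge x_0$ when $\rho$ is finite. By \eqref{eq:identity},
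$$
\E_x[e^{-r\tau}g(X_\tau);E_i]\le\E_xe^{-r\rho}p_n(X_\rho)=\E_x[P_n(M);\rho<\zeta].
$$
Now $\{M\ge\beta_i\}\subset\{\rho<\zeta\}\subset\{M\ge\beta_{i-1}\}$. Moreover $P_n\le0$ on $[\beta_{i-1},\alpha_i)$ and $P_n\ge0$ on $[\alpha_i,\beta_i)$. Hence the last expectation is at most $\E_x[P_n(M);M\ge\alpha_i]=V_i(x)$. Summing over $i$ finishes the proof.
\end{proof}

\section{Examples}

\subsection{Example 1: A cubic polynomial}

Let $X$ have no positive jumps, with $\psi(-1)\le\psi(1)=r$ and $r>0$. Brownian motion with $r=1/2$ is an instance. Under $\Pp_0$, $M$ is exponential with parameter one \citep[Chapter VII]{bertoin}, so $P_n=p_n-p_n'$. Take
$$
p_3(x)=(x-2)^3+8,\qquad P_3(x)=x^3-9x^2+24x-12.
$$
The only real root of $P_3$ is $x^*\approx0.645$. The polynomial $P_3$ decreases on $(2,4)$, and $g$ is not log-concave near $x=3$. Thus neither the condition of \cite{mm15} nor that of \cite{ly} holds. On the other hand,
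$$
P_3'(x)+P_3(x)=(x-2)^3-6(x-2)+8\ge8-4\sqrt2>0\qquad(x\ge0).
$$
Also $W\ge\max\{p_3,0\}=g$, because $P_3<0$ to the left of $x^*$. By Theorem \ref{th:three}(a) with $\theta=1$, the threshold $x^*$ is exactly optimal.

\subsection{Example 2: The constant is at least $1+e$}

We embed in \eqref{eq:osp} the problem of stopping on the last of a sequence of arrivals; see \cite{bruss} and \cite{wastlund}. Let $r=0$ and $X_t=N_t-t/2$, where $N$ is a Poisson process of small intensity $\varepsilon$, with jump times $T_1<T_2<\cdots$. Fix $\lambda>0$ and an integer $n\ge1$, and put
$$
g(x)=\sum_{k=0}^nc_k\varepsilon^{-k}\ind_{\{x\ge k-1/2\}},\qquad c_0=1/e,\quad c_k=e^{-\lambda}\lambda^k\quad(k\ge1).
$$
Stopping at time $1$ shows that
\begin{equation}\label{eq:lower}
\liminf_{\varepsilon\to0}V(0)\ge\frac1e+\sum_{k=1}^ne^{-\lambda}\frac{\lambda^k}{k!}.
\end{equation}

Let $\tau$ be a record time. By the zero--one law, either $\tau=0$ a.s., with reward $1/e$, or $\tau\in\{T_1,T_2,\dots,\infty\}$ a.s. Consider the second case. The inequality $X_{T_j}\ge k-1/2$ means $T_j\le2(j-k)+1$, which is impossible for $j<k$. The probability that it holds for some $j>k$ is at most
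$$
\sum_{j>k}\frac{(3j\varepsilon)^j}{j!}\le\sum_{j>k}(3e\varepsilon)^j=O(\varepsilon^{k+1}).
$$
For $k\ge1$, the event $\{\tau=T_k\le1\}$ is a.s.\ of the form $\{(T_1,\dots,T_k)\in D_k\}$, with a Borel set $D_k\subset\{0<t_1<\dots<t_k\le1\}$. Its probability is at most $\varepsilon^k|D_k|$, where $|D_k|$ is the Lebesgue measure. Hence, uniformly in $\tau$,
$$
\E_0g(X_\tau)\le\sum_{k=1}^ne^{-\lambda}\lambda^k|D_k|+O(\varepsilon).
$$

After removing null sets, no point of $D_k$ has an initial segment in $D_j$ with $j<k$. The sets $D_1,\dots,D_n$ then define a stopping time $\tau'$ for a Poisson process of intensity $\lambda$, with points $T_j'$. The last sum is the probability that $\tau'$ is the last of these points in $[0,1]$.

It is classical that this probability is at most $1/e$; here is a short proof. Let $\phi(t)=se^{-s}$ with $s=\min\{1,\lambda(1-t)\}$, and let $\chi(t)=(e^{-\lambda(1-t)}-\phi(t))^+$. Then $\phi'=-\lambda\chi$ on $[0,1]$, and by compensation
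$$
\E[e^{-\lambda(1-\tau')};\tau'\le1]\le\E\Big[\phi(\tau'\wedge1)+\sum_{T_j'\le\tau'\wedge1}\chi(T_j')\Big]=\phi(0)\le\frac1e.
$$
By the equality in \eqref{eq:main}, $U(0)\to1/e$ as $\varepsilon\to0$. For large $\lambda$ and then large $n$, the right side of \eqref{eq:lower} is arbitrarily close to $1/e+1$. So $V(0)/U(0)$ can exceed any number smaller than $1+e$. This completes the proof of Theorem \ref{th:two}.

The example also shows that no exact formula in terms of $M$ holds for all non-decreasing rewards. Here $M$ is a geometric sum of independent ladder heights, each further one occurring with some probability $\kappa<1$. Take the compound Poisson subordinator with these jumps and intensity $\kappa$, discounted at rate $1-\kappa$. It has the same law of $M$. All its stopping times are record times, so its value at $0$ is $U(0)$, while that of $X$ is $V(0)$.

\subsection{Example 3: Threshold rules are not enough}

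Fix an integer $m$ and a small $\varepsilon>0$, and let $r=1$. Let $X=\sum_{k=1}^mL_kN^k$, where the $N^k$ are independent Poisson processes of intensities $\lambda_k=\varepsilon^{3^k}$, and put $\Lambda=\sum_k\lambda_k$. Take $L_1=1$, and choose $L_k\ge2L_{k-1}$ so large that
$$
\Pp_0\Big(\sum_{j<k}L_jN^j_\zeta\ge L_k\Big)\le\lambda_k^3.
$$
Let $g(x)=\sum_k\lambda_k^{-2}\ind_{\{x\ge2L_k\}}$. Stopping at the second jump gives $V(0)\ge m/(1+\Lambda)^2$.

Consider a threshold $a$ and the event $F_k=\{\tau_a<\zeta,\ X_{\tau_a}\ge2L_k\}$. Except with probability $O(\lambda_k^3)$, no jump larger than $L_k$ occurs before $\zeta$, and the jumps smaller than $L_k$ add up to less than $L_k$. In that case $F_k$ forces $a>L_k$ and $N^k_\zeta\ge2$, and the latter event has probability at most $\lambda_k^2$. If $a>2L_k$, it also forces a third jump before $\zeta$, which reduces the bound to $\E[(\lambda_k\zeta)^2\Lambda\zeta/2]=3\Lambda\lambda_k^2$.

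Since $a$ lies in at most one of the intervals $(L_k,2L_k]$,
$$
\sup_a\E_0e^{-\tau_a}g(X_{\tau_a})=\sup_a\sum_{k=1}^m\lambda_k^{-2}\Pp_0(F_k)\le1+o(1)\qquad(\varepsilon\to0).
$$
As $m$ is arbitrary, threshold rules secure no fixed fraction of the value over the class of non-decreasing rewards.

\begin{thebibliography}{99}

\bibitem[Bertoin(1996)]{bertoin}
Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.

\bibitem[Bruss(2000)]{bruss}
Bruss, F.T. (2000). Sum the odds to one and stop. \emph{Ann. Probab.} 28, 1384--1391.

\bibitem[Christensen and Irle(2019)]{ci}
Christensen, S. and Irle, A. (2019). A general method for finding the optimal threshold in discrete time. \emph{Stochastics} 91. arXiv:1710.08250.

\bibitem[Christensen et~al.(2013)]{cst}
Christensen, S., Salminen, P. and Ta, B.Q. (2013). Optimal stopping of strong Markov processes. \emph{Stochastic Process. Appl.} 123, 1138--1159.

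\bibitem[Darling et~al.(1972)]{dlt}
Darling, D.A., Liggett, T. and Taylor, H.M. (1972). Optimal stopping for partial sums. \emph{Ann. Math. Statist.} 43, 1363--1368.

\bibitem[Egami and Koike(2025)]{ek}
Egami, M. and Koike, T. (2025). A potential-theoretic approach to optimal stopping in a spectrally L\'evy model. arXiv:2506.10538.

\bibitem[Hsiau et~al.(2014)]{hly}
Hsiau, S.-R., Lin, Y.-S. and Yao, Y.-C. (2014). Logconcave reward functions and optimal stopping rules of threshold form. \emph{Electron. J. Probab.} 19.

\bibitem[Kleer et~al.(2026)]{kln}
Kleer, P., van Leeuwaarden, J. and Noordenbos, D. (2026). Sample-based prophet inequalities for random walks. arXiv:2609.26017.

\bibitem[Kyprianou and Surya(2005)]{ks}
Kyprianou, A.E. and Surya, B.A. (2005). On the Novikov--Shiryaev optimal stopping problems in continuous time. \emph{Electron. Commun. Probab.} 10, 146--154.

\bibitem[Lin and Yao(2019)]{ly}
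Lin, Y.-S. and Yao, Y.-C. (2019). One-sided solutions for optimal stopping problems with logconcave reward functions. \emph{Adv. Appl. Probab.} 51. arXiv:1710.04339.

\bibitem[Long and Zhang(2019)]{lz}
Long, M. and Zhang, H. (2019). On the optimality of threshold type strategies in single and recursive optimal stopping under L\'evy models. \emph{Stochastic Process. Appl.} 129. arXiv:1707.07797.

\bibitem[Mordecki(2002)]{m02}
Mordecki, E. (2002). Optimal stopping and perpetual options for L\'evy processes. \emph{Finance Stoch.} 6, 473--493.

\bibitem[Mordecki and Mishura(2015)]{mm15}
Mordecki, E. and Mishura, Yu. (2015). Optimal stopping for L\'evy processes with polynomial rewards. arXiv:1507.06258.

\bibitem[Mordecki and Mishura(2016)]{mm16}
Mordecki, E. and Mishura, Yu. (2016). Optimal stopping for L\'evy processes with one-sided solutions. \emph{SIAM J. Control Optim.} 54, 2553--2567.

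\bibitem[Mordecki and Oli\'u Eguren(2021)]{mo}
Mordecki, E. and Oli\'u Eguren, F. (2021). Two-sided optimal stopping for L\'evy processes. \emph{Electron. Commun. Probab.} 26, 1--12.

\bibitem[Mordecki and Salminen(2007)]{ms}
Mordecki, E. and Salminen, P. (2007). Optimal stopping of Hunt and L\'evy processes. \emph{Stochastics} 79, 233--251.

\bibitem[Novikov and Shiryaev(2004)]{ns}
Novikov, A.A. and Shiryaev, A.N. (2004). On an effective solution of the optimal stopping problem for random walks. \emph{Theory Probab. Appl.} 49, 344--354.

\bibitem[Sato(1999)]{sato}
Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem[Surya(2007)]{surya}
Surya, B.A. (2007). An approach for solving perpetual optimal stopping problems driven by L\'evy processes. \emph{Stochastics} 79, 337--361.

\bibitem[W\"astlund(2011)]{wastlund}
W\"astlund, J. (2011). When only the last one will do. arXiv:1104.3049.

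\end{thebibliography}
\end{document}
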